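# Unbounded effective width at spurious minima beyond planar features

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network that is wider than its teacher can use its spare neurons to repeat features or to create new ones. For shallow, bias-free ReLU networks with planar Gaussian inputs, Zimmermann, Grillo, Balakin and Loho proved that repetition is forced: against a teacher with $m$ neurons, a critical point with positive output weights has at most $2m$ feature directions. We show that no such bound exists in any dimension $d\ge3$, even at local minima. We construct an open set of teachers with three neurons and positive output weights. Each of them has, at every student width $n\ge3$, a spurious local minimum with positive output weights and $n$ distinct feature directions. These minima are enclosed by loss barriers, and their losses decrease strictly in $n$ to a positive limit. Both the dimension and the number of teacher neurons are optimal. A learned linear skip does not restore the bound: such minima appear once one neuron of any positive teacher is suitably split into ten nearby positive neurons. In particular, benignity of planar skip networks does not extend to rank three.

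## 1 Introduction

In a teacher–student model, a student as wide as the teacher can already fit the data. What do further neurons do at a local minimum that does not fit?

Zimmermann et al. (2026), cited below as [ZGBL], answer this in the plane. They prove that the *effective width*, the number of distinct features, is at most twice the teacher width at every critical point with positive output weights. They exhibit a three-neuron teacher with spurious minima at all widths $n\ge3$, obtained by duplicating one student neuron. They also prove that a linear skip excludes spurious minima with non-negative output weights for positive planar teachers, and they conjecture that planarity is unnecessary.

These results suggest that a positive spurious minimum of a wide student is a minimum of a narrow student with repeated neurons. We show that this fails as soon as the teacher leaves the plane. A single student neuron can dissolve into a chain of distinct neurons, which we call a *filament*. Each added neuron refines the chain and lowers the loss, yet the loss stays bounded away from zero.

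### 1.1 Our Contributions

- *Main result:* Three positive ReLU neurons suffice for unbounded effective width. Arbitrarily close to a planar equilateral teacher lies an open set of teachers that have, for every $n\ge3$, a positive spurious local minimum of effective width $n$, enclosed by a barrier (Theorem 10). The teacher does not depend on $n$.
- *Skip connections:* The same holds with a learned skip, for open sets of positive teachers of every width $m\ge10$. Every positive teacher can be approximated by such teachers (Theorem 12). In particular, [ZGBL, Conjecture 14] is false.
- *Sharpness:* For teachers of rank at most two, effective width at positive local minima is at most $2m$ (Proposition 3). If teacher output weights may have either sign, three neurons also suffice with a skip (Proposition 14).
- *Finite samples:* The minima persist in the empirical loss, with a stability radius independent of the sample size (Corollary 15).

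### 1.2 Related Work

**Effective width.** The closest work is [ZGBL]. We borrow its residual formulation, its fourth-order beam operator, and the merging comparison from its Lemma 31. Its sharpness example for the bound $2m$ uses the zero-sum identity on which Section 4 rests. L. Huang et al. (2026) obtain local minima with arbitrarily many directions and positive output weights for networks with biases, uniform inputs on a box, and a strongly convex polynomial target. Like us, they minimize over a restricted set and show that the minimizer is interior. No finite network represents their target. Ours is a three-neuron network with Gaussian inputs, so a positive student of the same width fits it exactly.

**Teacher–student landscapes.** Safran and Shamir (2018) certify spurious minima for orthonormal teachers. Safran et al. (2021), Arjevani and Field (2022) and J. Huang et al. (2026) study how added neurons affect such minima. Li et al. (2026) prove benignity at matched width for two unit teacher neurons at an angle of at most $\pi/2$. Zhou et al. (2021) prove convergence from small loss for skip networks. Venturi et al. (2019) construct spurious valleys at any width, but choose the data distribution after the width.

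**Duplicated neurons.** Whether a duplicated neuron is stable depends on the Hessian of the residual at its direction (Fukumizu and Amari, 2000; Liu et al., 2019). We work just past the point where this matrix becomes singular, and prove that splitting then never terminates.

**Cubic interactions.** In a small cap of directions, the ReLU kernel reduces to the spline kernel $|x-y|^3$ of Duchon (1977). For cubic attraction with quadratic repulsion, Davies et al. (2021) show that energy minimizers are spherical shells in dimension at least two. Filaments are an analogue without rotational symmetry.

## 2 Preliminaries

Let $X\sim\mathcal N(0,I_d)$. The index $q\in\{C,R\}$ selects the centered feature $\varphi_C(z)=|z|/2$ or the plain feature $\varphi_R(z)=[z]_+$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Networks and losses).** A *unit* $(s,w)\in\mathbb R\times\mathbb S^{d-1}$ has *mass* $s$, *direction* $w$, *generator* $sw$ and *line* $\mathbb Rw$. A network of width $n$ computes $f_{q;s,w}(X)=\sum_{i=1}^n s_i\varphi_q(\langle w_i,X\rangle)$. For a teacher $(t,v)$ of width $m$ with skip vector $b^{\mathbf t}$, put
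$$\mathscr L_q(s,w)=\tfrac12\mathbb E\,(f_{q;s,w}-f_{q;t,v})^2,\qquad 
\mathscr L_{\rm skip}(b,s,w)=\tfrac12\mathbb E\,\big(\langle b-b^{\mathbf t},X\rangle+f_{R;s,w}-f_{R;t,v}\big)^2 .$$
A network is *positive* if all its masses are. Its *rank* is the dimension spanned by its directions. Its *effective width* is the number of distinct lines among its units of non-zero mass.

Counting lines instead of directions only strengthens our lower bounds.

**Definition 2 (Traps and filaments).** A *trap* of a loss $\mathscr L$ is a non-empty compact set $\mathcal C$ that is relatively open in a sublevel set $\{\mathscr L\le c\}$ with $c>\min_{\mathcal C}\mathscr L$. A teacher of width $m$ *has a filament* for $\mathscr L$ if there is a trap $\mathcal C_n$ at every student width $n\ge m$ such that:

1. every student in $\mathcal C_n$ is positive and has effective width $n$;
2. the values $\min_{\mathcal C_n}\mathscr L$ decrease strictly to a positive limit;
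3. there are $c_0>0$ and $\varepsilon_n\to0$ such that, for large $n$, every minimizer on $\mathcal C_n$ has a chain of directions whose neighbors are at most $\varepsilon_n$ apart and whose ends are at least $c_0$ apart.

Sublevel sets are taken in the full parameter space, where masses may have either sign. A minimizer on $\mathcal C_n$ is therefore a local minimum. It is spurious, because zero loss is attainable for $n\ge m$. No continuous path of non-increasing loss leaves a trap. By contrast, a student with two equal directions lies on an unbounded line of constant loss, so it belongs to no trap. Property 3 says that the features do not merely crowd into finitely many shrinking clusters.

We use three results of [ZGBL].

- **(F1)** (Lemma 5.) $\mathscr L_{\rm skip}(b,s,w)=\mathscr L_C(s,w)+\frac12\big|b-b^{\mathbf t}-\frac12(\sum_kt_kv_k-\sum_is_iw_i)\big|^2$.
- **(F2)** (Proposition 8.) For $d\ge2$ and any teacher, the directions of a positive local minimum of $\mathscr L_q$ lie in the span of the teacher directions.
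- **(F3)** (Proposition 12.) For $d=2$ and any teacher of width $m$, a positive critical point of $\mathscr L_R$ has at most $2m$ distinct directions.

By (F1), a trap $\mathcal C$ of $\mathscr L_C$ at level $c$ gives the trap $\{(b,s,w):(s,w)\in\mathcal C,\ \mathscr L_{\rm skip}\le c\}$, with the same minimum. So a filament for $\mathscr L_C$ is one for $\mathscr L_{\rm skip}$. The three results also give the bound against which our examples are sharp.

**Proposition 3 (Rank two).** *Let $d\ge2$ and let the teacher have width $m$ and rank at most two. Every positive local minimum of $\mathscr L_R$, $\mathscr L_C$ or $\mathscr L_{\rm skip}$ has effective width at most $2m$.*

**The kernel.** Put $\psi_V=\varphi_q(\langle V,X\rangle)$ and $(f,g)=2\pi\mathbb E[fg]$, with norm $\|\cdot\|$. By Cho and Saul (2009), with $\theta=\angle(U,V)$,
$$K(U,V):=(\psi_U,\psi_V)=\lambda\langle U,V\rangle+|U||V|(\sin\theta-\theta\cos\theta),\tag{1}$$
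where $\lambda=\pi/2$ for $q=C$ and $\lambda=\pi$ for $q=R$. The derivative of $V\mapsto\psi_V$ at $a\ne0$ is the linear map
$$J_aB=\varphi_q'(\langle a,X\rangle)\langle B,X\rangle,$$
which depends continuously on $a$. We write $V=(V',V_d)\in\mathbb R^{d-1}\times\mathbb R$. For $x\in\mathbb R^{d-1}$ we put
$$p_h(x)=(hx,1),\qquad M(x)=\nabla^2\big(\tfrac13|x|^3\big)=|x|I+\frac{xx^\top}{|x|},\qquad M(0)=0 .$$
Finally, $L=(D^2+1)^2$ is the beam operator, where $D$ is the derivative in arc length.

**Lemma 4 (Kernel calculus).**

*(a) $\|\psi_V-J_aV\|^2\le\frac43|V|^2\angle(a,V)^3$.*

*(b) The Hessian of $x\mapsto K((x,1),V)$ at $0$ is $M(V')$.*

*(c) Write $K(p_h(x),p_h(y))=\lambda(1+h^2\langle x,y\rangle)+h^3\kappa_h(x,y)$. On bounded sets, $\kappa_h\to\frac13|x-y|^3$ in $C^2$ as $h\to0$, with uniformly Lipschitz second derivatives. Off the diagonal, all derivatives converge.*

*(d) Let $\gamma$ be a great-circle arc in a plane $\Pi$. Let $V$ be a unit vector at distance $z$ from $\Pi$, with $S=\sin\angle(\gamma,V)>0$. Then*
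$$LK(\gamma,V)=z^4(3-2S^2)/S^5 .$$
*If $\Pi$ is spanned by $p_h(\Lambda)$ for a line $\Lambda\subset\mathbb R^{d-1}$, then at the direction of $p_h(x)$, $x\in\Lambda$,*
$$LK(\gamma,p_h(y))=\frac{3+o(1)}{h}\cdot\frac{\operatorname{dist}(y,\Lambda)^4}{|x-y|^5},\tag{2}$$
*uniformly for $x\ne y$ in a bounded set.*

Both statements are proved in Appendix A.1. Part (d) shows what changes outside the plane. In the plane, a teacher unit loads an arc only if its line meets the arc. In higher dimension, it also loads every arc whose great circle misses it.

## 3 Filaments of Local Minima

From now on $d\ge3$. Our teachers consist of heavy units, which the student nearly copies, and a light remainder.

**Definition 5 (Backgrounds).** A *background* consists of non-zero *anchors* $a_0=e_d,a_1,\dots,a_k$ on distinct lines and a *light part* $g=\sum_l\sigma_l\psi_{u_l}$. The sum is finite, $\sigma_l=\pm1$, and no $u_l$ lies on an anchor line. Let $\sum_{j=0}^kJ_{a_j}B_j$ be the orthogonal projection of $g$ onto $\mathcal T=\sum_jJ_{a_j}\mathbb R^d$, and put
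$$R(W)=\Big(\psi_W,\ \sum_{j\ge1}J_{a_j}B_j-g\Big).$$
The *shift* is $\beta=B_0'$. The *curvature* $Q$ is the Hessian of $x\mapsto R(x,1)$ at $0$.

Across the hyperplane $a^\perp$, the linear piece of $J_aB$ changes by $\langle B,X\rangle$. Hence the $B_j$ are unique, and $(Q,\beta)$ is linear in $g$. For the same reason, $g\notin\mathcal T$ if $g$ is linear and non-zero, or if it has a kink on a hyperplane other than the $a_j^\perp$.

If the light part has size $h$, the student copy of $a_0$ moves by about $h\beta$, and the residual has Hessian about $h(Q-M(\beta))$ there.

**Definition 6 (Thresholds).** A pair $(Q_0,\beta_0)$ is a *threshold* if $Q_0-M(\beta_0)$ is positive semidefinite, its kernel is spanned by one unit vector $e$, and $e,\beta_0$ are linearly independent.

The last condition cannot hold for $d=2$.

**Proposition 7 (Crossing a threshold).** *For every threshold $(Q_0,\beta_0)$ there is $\delta>0$ with the following property. Suppose a background satisfies $g\notin\mathcal T$ and $|Q-Q_0|+|\beta-\beta_0|<\delta$, and that $Q-M(\beta)$ has a negative eigenvalue. Then for all small $h>0$ and every teacher function*
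$$\psi_{a_0}+\sum_{j=1}^k\psi_{A_j}+h\sum_l\sigma_l\psi_{U_l},\qquad |A_j-a_j|,\ |U_l-u_l|<\sqrt h,\tag{3}$$
*the loss $\mathscr L_q$ has traps at all widths $n\ge k+1$ with properties 1–3 of Definition 2.*

The proof (Appendix A.2) keeps one student near each $A_j$ and minimizes over any number of students in a small cap. The students in the cap line up along $e$, so they barely load the arcs between neighbors. The heavy unit $a_0$ lies off these arcs and loads all of them. The residual is therefore negative somewhere in every gap, and a repeated or idle student would do better there.

Rotating or rescaling both networks preserves traps. Thus the normalization $a_0=e_d$ is harmless, and (3) describes an open set of teachers. The next two lemmas produce thresholds.

**Lemma 8.** *Let $P$ be positive definite and not a multiple of $I$. Let $\nu$ be a unit vector that is neither an eigenvector of $P$ nor orthogonal to its lowest eigenspace. There is $T_0>0$ such that $P-T_0M(\nu)$ is positive semidefinite with a one-dimensional kernel not containing $\nu$. For $T>T_0$, the matrix $P-TM(\nu)$ has a negative eigenvalue.*

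**Lemma 9 (One more light unit).** *Suppose a sequence of backgrounds satisfies $(Q,\beta)\to(P,0)$, with $P$ as in Lemma 8. To every sufficiently late member one can add a positive light unit, with direction arbitrarily close to $a_0$, so that Proposition 7 applies.*

## 4 Unbounded Effective Width for ReLU

The *equilateral teacher* has three unit masses, with directions equally spaced on a great circle.

**Theorem 10 (Main Result).** *Let $d\ge3$. Every neighborhood of the equilateral teacher contains a non-empty open set of positive three-unit teachers that have a filament for $\mathscr L_R$.*

By Proposition 3, neither $d=2$ nor $m=2$ is possible. For the planar teachers in the same neighborhood, positive local minima have effective width at most six.

The idea is to place the students near the antipodes of the teacher directions. Since $[-z]_+=[z]_+-z$, a teacher with generators $-A_j$ computes
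$$\sum_j\psi_{-A_j}=\sum_j\psi_{A_j}+h\langle\xi,X\rangle,\qquad h\xi=-\sum_jA_j.\tag{4}$$
If the generators nearly sum to zero, this has the form (3) with a linear light part.

**Lemma 11 (Triangle).** *Let $q=R$. Take the anchors $a_0=e_d$ and $a_\pm=-\frac12e_d\pm\frac{\sqrt3}2e_1$, and $g=\langle\xi,X\rangle=\psi_\xi-\psi_{-\xi}$. With $\sigma=\frac{\sqrt3}{2\pi}$ and $\Delta=\frac{10}9-\sigma^2$,*
$$Q=-\frac{3\xi_d}{2\pi\Delta}\,M(e_1),\qquad \beta=\Big(\frac{2/3-\sigma}{\Delta}\,\xi_1,\ \tfrac35\xi_2,\ \dots,\ \tfrac35\xi_{d-1}\Big).$$

Thus $\xi$ controls the curvature and the shift independently, and we can steer across a threshold (Appendix A.3). For $d=3$ one may take $Q=\operatorname{diag}(2,1)$ and $\beta=T(1,1)/\sqrt2$, with $T$ slightly above $(9-\sqrt{17})/8$.

## 5 Spurious Local Minima for Skip Networks

A skip absorbs the linear term in (4), so skip networks need a different construction.

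**Theorem 12 (Filaments near every positive teacher).** *Let $d\ge3$ and $\varepsilon>0$. Take a positive teacher with distinct lines and choose one of its units. This unit can be replaced by ten positive units, with directions within $\varepsilon$ of its direction and total mass within $\varepsilon$ of its mass, so that the new teacher and all teachers near it have a filament for $\mathscr L_{\rm skip}$. The same statement holds for $\mathscr L_R$.*

By Lemma 4(b), a positive light unit contributes $-M(u')$ directly to $Q$. Positive curvature must therefore come from the reaction of the anchors. We use a $3\times3$ grid with anchors at the center and the edge midpoints, and light units at the corners. The edge anchors act as fulcrums: pressing down on the corners lifts the residual around the center.

**Lemma 13 (Grid).** *Let $x_0=0$, let $x_1,\dots,x_4$ be $\pm e_1,\pm e_2$, and let $Y=\{\pm e_1\pm e_2\}$. Take the anchors $a_j=p_\varrho(x_j)$ for $j\le4$, together with any fixed further anchors on distinct lines other than $\mathbb Re_d$. For $0<\epsilon<1$ let*
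$$g=\frac1{4\varrho}\sum_{y\in Y}(1+\epsilon y_1y_2)\,\psi_{p_\varrho(y)} .$$
*As $\varrho\to0$, for both features, $\beta\to0$ and*
$$Q\to\omega_1\operatorname{diag}(\tfrac32,\tfrac32,1,\dots,1)+\epsilon\,\omega_2\,(e_1e_2^\top+e_2e_1^\top),$$
*where*
$$\omega_1=\tfrac18\big(11\sqrt{10}+2\sqrt5-15\sqrt2-18\big)>0,\qquad \omega_2=(\sqrt5-1)(2-\sqrt2)-\tfrac1{\sqrt2}>0 .$$

Lemma 9 supplies the tenth unit. If negative teacher masses are allowed, one negative unit can replace the outer eight units of the grid.

**Proposition 14.** *For $d\ge3$, there is a non-empty open set of three-unit teachers, with one negative mass, that have a filament for $\mathscr L_{\rm skip}$.*

The proofs are in Appendix A.4.

## 6 Finite sample consequence

For positive planar teachers and accurate samples, [ZGBL, Theorem 13] shows that a positive student minimizing the empirical skip loss on a ball of fixed radius is an exact fit. This also fails in rank three.

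**Corollary 15.** *Suppose a teacher has a filament for $\mathscr L$. Fix $n\ge m$ and a metric inducing the topology of the parameter space. There is $r>0$ such that the following holds almost surely for all sufficiently large i.i.d. Gaussian samples with teacher-generated labels. Some positive student of effective width $n$ has positive empirical loss and minimizes the empirical loss on the closed $r$-ball about itself.*

## 7 Conclusion and Limitations

Teacher width bounds effective width at positive local minima in rank at most two. From rank three on there is no bound, with or without a skip, and the failure occurs on open sets of positive teachers.

Our minima lie in compact traps, but we do not prove that they are isolated. Their loss is of order $h^2$, which is small, though bounded below independently of the width. We do not estimate the barrier heights or the probability that random initialization reaches a trap. For skip networks, the least width of a positive teacher with a filament lies between three and ten, and we do not know its value.

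## A Proofs

If $r$ is the student function minus the teacher function, then $4\pi\mathscr L_q=\|r\|^2$. We call $F(W)=(\psi_W,r)$ the *residual*. It is positively homogeneous of degree one. The gradient of $\frac12\|r\|^2$ in the generator $V$ of a positive student unit is $\nabla F(V)$. A *double zero* is a point where a function and its first derivatives vanish.

### A.1 Auxiliary Lemmas

**Proof of Proposition 3.** By (F1) it suffices to treat $\mathscr L_q$. By (F2), all directions lie in one plane. Both networks then depend only on the projection of $X$ to this plane, so the student is a critical point of the planar loss. For $q=R$, apply (F3).

For $q=C$, replace each unit $(s,w)$ of both networks by the two plain units $(s/2,\pm w)$. This does not change $r$. Since $r$ is even, the plain residual equals the centered one. It is even, so its gradient vanishes at all $\pm w_i$. The new student is thus critical for a plain teacher of width $2m$. By (F3) it has at most $4m$ directions, and these come in antipodal pairs. ∎

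**Proof of Lemma 4.** Differentiating (1) gives
$$\nabla_UK(U,V)=(\lambda-\theta)V+|V|\sin\theta\,\frac U{|U|},\qquad (\psi_V,J_aB)=\langle\nabla_UK(a,V),B\rangle.\tag{5}$$

(a) Averaging over $\pm X$ gives $\|J_aV\|^2=\lambda|V|^2=\|\psi_V\|^2$. By (5), $\|\psi_V-J_aV\|^2=|V|^2(2\theta-\sin2\theta)\le\frac43|V|^2\theta^3$.

(b) At $U=e_d$ we have $\nabla\theta=-(V'/|V'|,0)$ and $|V|\sin\theta=|V'|$. Differentiate (5) once more.

(c) Put $\Xi=(x-y,\,h\,x\wedge y)$ and $c=1+h^2\langle x,y\rangle$. The angle between $p_h(x)$ and $p_h(y)$ satisfies $\tan\theta=h|\Xi|/c$. Write $t-\arctan t=t^3\zeta(t^2)$, where $\zeta$ is analytic near $0$ and $\zeta(0)=\frac13$. The second term of (1) equals $c(\tan\theta-\theta)$, so
$$\kappa_h=|\Xi|^3\,c^{-2}\,\zeta(h^2|\Xi|^2/c^2).$$
Here $\Xi\to(x-y,0)$ smoothly, and the factor after $|\Xi|^3$ tends smoothly to $\frac13$. The function $|\cdot|^3$ has Lipschitz second derivatives and is smooth away from $0$. This proves (c).

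(d) Put $\rho=\langle\gamma,V\rangle$, so that $\rho''=-\rho$ and $\rho'^2=S^2-z^2$. For any function $G$ of $\rho$,
$$(D^2+1)G=(S^2-z^2)G_{\rho\rho}+G-\rho G_\rho .$$
This gives
$$(D^2+1)K=2S-\frac{z^2}S,\qquad (D^2+1)S=\frac{z^2}{S^3},\qquad (D^2+1)\frac1S=\frac2{S^3}-\frac{z^2(3-2S^2)}{S^5},$$
and the first formula follows.

Since $x\wedge y=x\wedge(y-x)$, the formula for $\tan\theta$ gives
$$\angle(p_h(x),p_h(y))=(1+o(1))\,h|x-y|.\tag{6}$$
Let $E$ be the direction of $\Lambda$ and $x_*$ its point closest to $0$. Then $(E,0)$ and $p_h(x_*)$ form an orthogonal basis of $\Pi$. Modulo $\Pi$, the vector $p_h(y)$ equals $h(v,0)$, where $v\perp E$ and $|v|=\operatorname{dist}(y,\Lambda)$. Moreover $|\langle(v,0),p_h(x_*)\rangle|\le h|x_*||v|$. Hence $z=(1+o(1))h|v|$, which proves (2). ∎

### A.2 Filaments of Local Minima

**Proof of Proposition 7.** Positive constants $c,C$ depend only on the threshold. We choose $\delta$ first, then fix the background, and then take $h$ small. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $h\to0$. They are uniform in $A_j$, in $U_l$, in the student width, and in the choice of minimizer. Write $p=p_h$ and $H_0=Q_0-M(\beta_0)$.

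**Step 7.1 (A restricted problem).** Let
$$F_0(x)=\tfrac13|x-\beta_0|^3-\tfrac13|x|^3+\tfrac12x^\top Q_0x+\text{affine},$$
where the affine term makes $\beta_0$ a double zero. Then
$$F_0(\beta_0+y)=\tfrac12y^\top H_0y+\tfrac13|y|^3-\tfrac16\mathcal P(y)+O(|y|^4)\qquad(y\to0),$$
where $\mathcal P(y)$ is the third derivative of $\frac13|x|^3$ at $\beta_0$ along $y$. With $\vartheta=\angle(e,\beta_0)\in(0,\pi)$ we have $\mathcal P(e)=3\cos\vartheta-\cos^3\vartheta\in(-2,2)$. So the cubic terms are at least $c|y|^3$ on a cone about $\pm e$. Outside that cone, the quadratic term is at least $c|y|^2$. Hence there is a closed ball $\Omega$ about $\beta_0$, with $0\notin\Omega$, on which
$$F_0(x)\ge c|x-\beta_0|^3.\tag{7}$$

For $N\ge1$, let $\mathcal K_N$ be the following closed set of students of width $k+N$.

- The first $k$ units are positive, with generators satisfying $|V_j-A_j-hB_j|\le h$.
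- The other $N$ units have the directions of $p(x_i)$ and generators $\mu_ip(x_i)$, with $x_i\in\Omega$ and $\mu_i\ge0$.

Put $\mu=\sum_i\mu_i\delta_{x_i}$, and call the points of its support *atoms*. Then
$$r=\int\psi_{p(x)}\,d(\mu-\delta_0)+h\,r_{\rm b},\qquad r_{\rm b}=\frac1h\sum_{j\ge1}(\psi_{V_j}-\psi_{A_j})-\sum_l\sigma_l\psi_{U_l},$$
and $\|r_{\rm b}\|=O(1)$. Since $K(p(x),p(y))\ge1$ on $\Omega$, we have $\|\int\psi_{p(x)}d\mu\|\ge\mu(\Omega)$. Thus sublevel sets in $\mathcal K_N$ are compact, and minimizers have $\mu(\Omega)=O(1)$. Let $E_N=\min_{\mathcal K_N}\|r\|^2$, and fix any minimizer.

**Step 7.2 (First-order matching).** Put $D_0=\int p\,d(\mu-\delta_0)$ and $D_j=V_j-A_j$ for $j\ge1$. Let $g^\perp\neq0$ be the component of $g$ orthogonal to $\mathcal T$. By Lemma 4(a) and the continuity of $J_a$, every student in $\mathcal K_N$ with bounded mass satisfies
$$r/h=\sum_{j=0}^kJ_{a_j}(D_j/h-B_j)-g^\perp+o(1).$$
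The choice $D_j=hB_j$ for all $j$ is feasible, using one atom at $\beta+O(h)\in\Omega$. By orthogonality and the uniqueness of coefficients in $\mathcal T$, the minimizer has $D_j=hB_j+o(h)$. In particular, the $V_j$ lie strictly inside their balls. With $\bar x$ the barycenter of $\mu$, we obtain
$$\mu(\Omega)=1+O(h),\qquad \bar x=\beta+o(1),\qquad E_N\ge\tfrac12h^2\|g^\perp\|^2.\tag{8}$$

The kernel is smooth at non-collinear pairs. Hence $R_h(W)=(\psi_W,r_{\rm b})$ converges to $R$ with all derivatives near $a_0$. So $\hat F(x)=h^{-3}F(p(x))$ satisfies
$$\hat F(x)=\int\kappa_h(x,y)\,d(\mu-\delta_0)(y)+\tfrac12x^\top Qx+\text{affine}+o(1),\tag{9}$$
with the error measured in $C^3(\Omega)$. By Lemma 4(c), $\nabla^2\hat F$ is $C$-Lipschitz on $\Omega$.

**Step 7.3 (Localization).** Merge $\mu$ into $\bar\mu=\mu(\Omega)\delta_{\bar x}$, keeping the $V_j$. The merged student lies in $\mathcal K_N$. Let $\bar r$ and $\bar F$ be its versions of $r$ and $\hat F$. Minimality gives
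$$0\ge\|r\|^2-\|\bar r\|^2\ge2(r-\bar r,\bar r)=2h^3\int\bar F\,d(\mu-\bar\mu).$$
By (8), and (9) applied to $\bar\mu$, the function $\bar F-F_0$ is within $C\delta$ of an affine function on $\Omega$. Affine functions integrate to zero against $\mu-\bar\mu$. Hence $\int F_0\,d\mu\le C\delta$, and (7) yields
$$\int|x-\beta_0|^3\,d\mu\le C\delta .$$
By Hölder's inequality and (9), $\hat F-F_0$ is within $C\delta^{1/3}$ of an affine function in $C^2(\Omega)$.

Optimality in the masses makes every atom a zero of $\hat F$. Optimality in the positions makes every atom in the interior of $\Omega$ a double zero. Some atom lies within $C\delta^{1/3}$ of $\beta_0$, and its double zero bounds the affine function. Therefore
$$\|\hat F-F_0\|_{C^2(\Omega)}\le C\delta^{1/3}.$$
By (7), all atoms now lie within $\eta:=C\delta^{1/9}$ of $\beta_0$. For small $\delta$ they are all interior, hence double zeros, and $|\nabla^2\hat F-H_0|\le C\eta$ at each of them.

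**Step 7.4 (The atoms form a nearly straight chain).** For atoms $x\ne y$, the vanishing gradients and the Lipschitz Hessian give
$$|\nabla^2\hat F(x)(y-x)|\le C|y-x|^2 .$$
The lowest eigenvalue of $\nabla^2\hat F(x)$ has a unit eigenvector $e_x$ within $C\eta$ of $e$, and the other eigenvalues are at least $c$. Hence the line through $x$ and $y$ makes an angle of at most $C|y-x|$ with $\mathbb Re_x$, and at most $C\eta$ with $\mathbb Re$.

Order the atoms by $\langle x,e\rangle$; these values are distinct. Take two consecutive atoms, at distance $l$, and let $\Lambda$ be the line through them. Since $e$ and $\beta_0$ are independent,
$$\operatorname{dist}(0,\Lambda)\ge c.\tag{10}$$
Any other atom $y$ lies beyond one end of the segment. Let $\rho$ be its distance from that end, and let $x$ be the point of the segment at distance $t$ from the same end. The angle bounds at that end give
$$\operatorname{dist}(y,\Lambda)\le C\rho(\rho+l),\qquad |x-y|\ge\tfrac12(\rho+t).\tag{11}$$

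**Step 7.5 (The residual takes negative values).** Suppose first that there is only one atom. It is a double zero, and by (8) and (9) its Hessian is $Q-M(\beta)+o(1)$. This matrix has a negative eigenvalue, so $\hat F<0$ somewhere in $\Omega$.

Otherwise, let $\gamma:[0,\ell]\to\mathbb S^{d-1}$ be the arc joining the directions of any two consecutive atoms. The function $f=F\circ\gamma$ has double zeros at both ends. It is smooth on $[0,\ell]$, and the two end atoms contribute nothing to $Lf$, since they have $z=0$. Put $\chi(\tau)=\tau^2(\ell-\tau)^2/\ell^4$. We bound the remaining contributions to $\int\chi\,Lf$.

- *The unit $a_0=p(0)$* enters $r$ with a minus sign. By (2) and (10), it contributes at most $-c\ell/h$.
- *The other atoms* contribute at most $C\eta^3\ell/h$ in total. Indeed, their total mass is at most $2$, and $\chi\le2t/l$ by (6). By (2) and (11),
$$\chi\,LK(\gamma,p(y))\le\frac Ch\cdot\frac tl\cdot\frac{\rho^4(\rho+l)^4}{(\rho+t)^5}\le\frac Ch(\rho+l)^3\le\frac{C\eta^3}h ,$$
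where we used $t(\rho+l)\le l(\rho+t)$.
- *The term $hR_h$* contributes $O(h)\,\ell$.

We fix $\delta$ so small that the second contribution is at most half the first in absolute value. For small $h$ we then get $\int\chi\,Lf\le-c\ell/h$.

Both $f$ and $\chi$ have double zeros at the ends, so $\int\chi\,Lf=\int f\,L\chi$. Since $\ell$ is small, $0<L\chi\le25\ell^{-4}$. Therefore
$$\min f\le-c\,\ell^4/h<0.\tag{12}$$

**Step 7.6 (Conclusion).** Now fix a small $h$ and the teacher. Adding a unit of mass $-F(w)/\lambda$ at a direction $w$ with $F(w)<0$ lowers $\|r\|^2$ by $F(w)^2/\lambda$. By Step 7.5, such a direction always exists in the cap over $\Omega$.

If the minimizer had fewer than $N$ atoms, we could free a unit without changing $r$ and use it in this way. This contradicts minimality. So every minimizer has exactly $N$ atoms. Using an additional unit instead gives $E_{N+1}<E_N$. Together with (8), this gives property 2.

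Let $\mathcal O$ be the open set of interior points of $\mathcal K_N$ that have effective width $k+N$. Its members are positive, and we have shown that it contains all minimizers. By compactness of sublevel sets, the infimum of $\mathscr L_q$ on $\mathcal K_N\setminus\mathcal O$ exceeds its minimum on $\mathcal K_N$. For a level $c_N$ strictly between the two, the set
$$\mathcal K_N\cap\{\mathscr L_q\le c_N\}=\mathcal O\cap\{\mathscr L_q\le c_N\}$$
is a trap with property 1.

By (12), every gap $\ell$ between consecutive directions satisfies $(c\ell^4/h)^2\le\lambda(E_N-E_{N+1})$. The right side tends to zero, because $E_N$ converges. Suppose the ends of the chain approached each other along a sequence of minimizers with $N\to\infty$. Merging all atoms would then change $r$ by a vanishing amount. This would give $E_1\le\lim E_N<E_1$, a contradiction. Property 3 follows. ∎

**Proof of Lemma 8.** We have $M(\nu)=I+\nu\nu^\top$. Let $T_0>0$ be the largest $T$ for which $P-TM(\nu)$ is positive semidefinite. Testing with the projection of $\nu$ onto the lowest eigenspace gives $T_0<\lambda_{\min}(P)$. So $P-T_0I$ is invertible, and the non-trivial kernel of $P-T_0I-T_0\nu\nu^\top$ is spanned by $(P-T_0I)^{-1}\nu$. This vector is not parallel to $\nu$, because $\nu$ is not an eigenvector. ∎

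**Proof of Lemma 9.** Take $\nu$ and $T_0$ from Lemma 8, and put
$$(Q_T,\beta_T)=\big(P-\tfrac T2M(\nu),\ \tfrac T2\nu\big).$$
Then $Q_T-M(\beta_T)=P-TM(\nu)$, so $T=T_0$ gives a threshold. Fix $T$ slightly larger than $T_0$. The conditions on $(Q,\beta)$ in Proposition 7 hold in a neighborhood of $(Q_T,\beta_T)$.

Fix a background with $(Q,\beta)$ sufficiently close to $(P,0)$, and add $\psi_u$ to $g$, where $u=(\frac T2\nu,s)$ and $s\to\infty$. By Lemma 4(a), $\|\psi_u-J_{a_0}u\|=O(s^{-1/2})$. So $B_0$ changes by $u+o(1)$ and the other $B_j$ change by $o(1)$. By Lemma 4(b), $(Q,\beta)$ changes by $(-\frac T2M(\nu),\frac T2\nu)+o(1)$, and thus lands in that neighborhood. For large $s$, the new light part has a kink on $u^\perp$, so it is not in $\mathcal T$. ∎

### A.3 Unbounded Effective Width for ReLU

**Proof of Lemma 11.** Let $n_0=e_1$ and $n_\pm=\mp\frac{\sqrt3}2e_d-\frac12e_1$ be the tangents to the great circle at the anchors. The projection is characterized by the vanishing of the gradient of $W\mapsto(\psi_W,\sum_jJ_{a_j}B_j-g)$ at each anchor. We have $(\psi_W,g)=\pi\langle W,\xi\rangle$, and by (5),
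$$(\psi_W,J_{a_j}B)=(\pi-\theta)\langle W,B\rangle+|W|\sin\theta\,\langle a_j,B\rangle,\qquad\theta=\angle(W,a_j).$$
At $W=a_0$ and $j=\pm$, we have $\theta=2\pi/3$ and $\nabla\theta=\mp e_1$. After division by $\pi$, the condition at $a_0$ reads
$$B_0+\sum_\pm\Big[\tfrac13B_\pm+\sigma\langle a_\pm,B_\pm\rangle a_0-\sigma\langle n_\pm,B_\pm\rangle n_0\Big]=\xi .\tag{13}$$

Let $\xi^\perp$ be the component of $\xi$ orthogonal to $e_1$ and $e_d$, and try
$$B_j=\alpha_1\langle\xi,a_j\rangle a_j+\alpha_2\langle\xi,n_j\rangle n_j+\alpha_3\xi^\perp .$$
By threefold symmetry, it suffices to satisfy (13) for every $\xi$. We have $\sum a_j=\sum n_j=0$ and $\sum B_j=\frac32(\alpha_1+\alpha_2)(\xi-\xi^\perp)+3\alpha_3\xi^\perp$. So (13) becomes
$$(\tfrac76-\sigma)\alpha_1+\tfrac12\alpha_2=1,\qquad \tfrac12\alpha_1+(\tfrac76+\sigma)\alpha_2=1,\qquad \tfrac53\alpha_3=1 .$$
The solution is $\alpha_1=(\frac23+\sigma)/\Delta$, $\alpha_2=(\frac23-\sigma)/\Delta$ and $\alpha_3=\frac35$. This gives $\beta$.

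The term $(\psi_W,g)$ is linear in $W$, so Lemma 4(b) gives $Q=\sum_\pm DM(a_\pm')[B_\pm']$. The map $M$ is even and positively homogeneous of degree one, and $B_+'-B_-'$ is a multiple of $e_1$. Hence
$$Q=\langle B_+-B_-,e_1\rangle M(e_1)=-\tfrac{\sqrt3}2(\alpha_1-\alpha_2)\,\xi_d\,M(e_1)=-\frac{3\xi_d}{2\pi\Delta}M(e_1).\qquad∎$$

**Proof of Theorem 10.** Apply Lemma 8 to $P=M(e_1)$ and $\nu=(e_1+e_2)/\sqrt2$. Then $(P,T_0\nu)$ is a threshold. By Lemma 11 we can choose $\xi$ with $(Q,\beta)=(P,T\nu)$, where $T$ is slightly larger than $T_0$. Since $\xi_2\ne0$, the vectors $\pm\xi$ avoid the anchor lines. Since $g$ is linear and non-zero, $g\notin\mathcal T$. So Proposition 7 applies with $k=2$.

Put $A_0=a_0$ and $A_\pm=a_\pm-\frac h2\xi$. By (4), the positive teacher with generators $-A_0,-A_+,-A_-$ has the form (3) for small $h$. It tends to the equilateral teacher as $h\to0$. For fixed $h$, identity (4) also brings every sufficiently close three-unit teacher into the form (3), after a rotation and a rescaling. ∎

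### A.4 Spurious Local Minima for Skip Networks

**Proof of Lemma 13.** Write $p=p_\varrho$ and $t_y=\frac14(1+\epsilon y_1y_2)$. We project $\varrho g=\sum_yt_y\psi_{p(y)}$, with coefficients $B_j$, and divide by $\varrho$ at the end. For $j\le4$ write $B_j=m_jp(x_j)+(\varrho\pi_j,0)$, with $m_j\in\mathbb R$ and $\pi_j\in\mathbb R^{d-1}$. Define the functional
$$\Theta f=\sum_{j=0}^4\big[m_jf(x_j)+\langle\pi_j,\nabla f(x_j)\rangle\big]-\sum_{y\in Y}t_yf(y).$$
A subscript on $\Theta$ indicates the variable on which it acts. The projection error is
$$r=\Theta_y\psi_{p(y)}+\sum_{j\ge5}J_{a_j}B_j .$$

**Step 13.1 (The far anchors are negligible).** Comparing with $J_{a_0}\sum_yt_yp(y)\in\mathcal T$ and using Lemma 4(a) gives $\|r\|=O(\varrho^{3/2})$. On the event $|X_d|>2\varrho|X'|$, all nine grid units have the same activation sign as $a_0$. On this event,
$$r=J_{a_0}(\Theta p)+\sum_{j\ge5}J_{a_j}B_j .$$
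The Gram matrix of $J_{a_0},J_{a_5},\dots,J_{a_k}$ restricted to the event converges to the full Gram matrix, which is positive definite. So $\Theta p$ and the $B_j$ with $j\ge5$ are $O(\varrho^{3/2})$. In particular, $\Theta f\to0$ for every fixed affine $f$. By Lemma 4(c) and Taylor expansion of the far terms,
$$\varrho^{-3}(\psi_{p(x)},r)=\Theta_y\kappa_\varrho(x,y)+A(x)+O(\varrho^{1/2})\tag{14}$$
in $C^2$ on bounded sets, for some affine $A$. Since $r\perp\mathcal T$, the left side has double zeros at $x_0,\dots,x_4$.

**Step 13.2 (The limiting system).** By Step 13.1, the $6d$ unknowns $(m_j,\pi_j,A)$ solve a square linear system. Its matrix and right side converge to those of the following system:

> $\Theta$ annihilates affine functions, and $\frac13\Theta_y|x-y|^3+A(x)$ has double zeros at $x_0,\dots,x_4$.

This system is non-singular. A solution of the homogeneous system, with all $t_y=0$, satisfies $\Theta_x\Theta_y|x-y|^3=0$. By scaling and rotation invariance, there is $c_d>0$ with
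$$|x|^3=c_d\int_{\mathbb R^{d-1}}\big(\cos\langle\xi,x\rangle-1+\tfrac12\langle\xi,x\rangle^2\big)\,|\xi|^{-d-2}\,d\xi ,$$
and this may be differentiated twice under the integral. The functional $\Theta_x\Theta_y$ annihilates quadratic polynomials in $(x,y)$. Hence
$$\int|\Theta_xe^{i\langle\xi,x\rangle}|^2\,|\xi|^{-d-2}\,d\xi=0 .$$
So $\Theta=0$, and then $A=0$.

The unknowns therefore converge to the unique solution of the limiting system. After dividing by $\varrho$, we get $\beta\to\pi_0$. By (14) and Lemma 4(c), $Q\to\Theta'M$, where $\Theta'$ is the limit of $\Theta$ without its terms at $x_0$.

**Step 13.3 (Solving the system).** By linearity, uniqueness and the symmetries of the grid, the limit is $\Theta=\Theta^{+}+\epsilon\Theta^{-}$ with $A$ constant, where
$$\begin{aligned}
\Theta^{+}f&=(1-c_1)f(0)+\tfrac14\sum_{j=1}^4\big[c_1f(x_j)+c_2\langle x_j,\nabla f(x_j)\rangle\big]-\tfrac14\sum_{y\in Y}f(y),\\
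\Theta^{-}f&=\tfrac{c_3}4\sum_{j=1}^4\langle x_j^*,\nabla f(x_j)\rangle-\tfrac14\sum_{y\in Y}y_1y_2f(y).
\end{aligned}$$
Here $x^*$ is $x$ with its first two coordinates swapped. In particular $\pi_0=0$.

For $G^+(x)=\Theta^+_y|x-y|^3$ we compute
$$\begin{aligned}
G^+(0)&=c_1+3c_2-2\sqrt2,\\
G^+(e_1)&=1-c_1+(2+\sqrt2)(c_1+\tfrac32c_2)-\tfrac12(1+5\sqrt5),\\
\partial_1G^+(e_1)&=3+\tfrac{3\sqrt2}2c_1+\big(3+\tfrac{3\sqrt2}4\big)c_2-3\sqrt5 .
\end{aligned}$$
The conditions $G^+(e_1)=G^+(0)$ and $\partial_1G^+(e_1)=0$ give
$$c_1+\tfrac32c_2=\tfrac14(5\sqrt{10}-\sqrt2)-2,\qquad c_2=\tfrac14(2+5\sqrt2-2\sqrt5-\sqrt{10}).$$
By homogeneity of $M$, the contribution of $\Theta^+$ to $\Theta'M$ is $(c_1+c_2-\sqrt2)\operatorname{diag}(\frac32,\frac32,1,\dots,1)$, and $c_1+c_2-\sqrt2=\omega_1$.

For $G^-(x)=\frac13\Theta^-_y|x-y|^3$, the only condition not implied by symmetry is
$$0=\partial_2G^-(e_1)=\tfrac14(2+\sqrt2)c_3-\tfrac12(\sqrt5-1).$$
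So $c_3=(\sqrt5-1)(2-\sqrt2)$. By symmetry, $\Theta^-$ contributes only to the entries $(1,2)$ and $(2,1)$. Since $M_{12}(y)=y_1y_2/|y|$, its contribution there is $c_3-1/\sqrt2=\omega_2$.

Finally, $\sqrt{10}>3.162$, $\sqrt5>2.236$ and $\sqrt2<1.415$. These give $8\omega_1>0.029$ and $\omega_2>0.015$. ∎

**Proof of Theorem 12.** Fix $q\in\{C,R\}$. Rotate and rescale so that the chosen unit has generator $5e_d$. Use the other teacher generators as the further anchors in Lemma 13. For small $\epsilon$, the limiting curvature is positive definite and not a multiple of $I$. By Lemma 9, for small $\varrho$ we can add one positive light unit so that Proposition 7 applies.

The teacher (3) with $A_j=a_j$ and $U_l=u_l$ is positive. It replaces the chosen unit by five anchors and five light units. All ten directions can be made arbitrarily close to $e_d$. Since $h$ is chosen last, their total mass can be made arbitrarily close to $5$. The new teacher has more than $k+1$ units, so it and all nearby teachers have a filament for $\mathscr L_q$. For $q=C$, (F1) transfers this to $\mathscr L_{\rm skip}$. ∎

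**Proof of Proposition 14.** Take $q=C$, the single anchor $a_0$, and $g=-\psi_{e_1}$. By (5), $B_0=-\lambda^{-1}\nabla_UK(a_0,e_1)=-\frac2\pi a_0$, so $\beta=0$. By Lemma 4(b), $Q=M(e_1)$. Apply Lemma 9 to the constant sequence of this background, and then Proposition 7 and (F1). The resulting teacher is $\psi_{a_0}+h\psi_u-h\psi_{e_1}$. ∎

### A.5 Finite sample consequence

**Proof of Corollary 15.** Let $\mathcal C_n$ have level $c$ and minimum $c_*\in(0,c)$. The set
$$Z=\mathcal C_n\cap\{\mathscr L\le(c_*+c)/2\}$$
is compact and lies in the interior of $\mathcal C_n$. Choose $r>0$ so that the closed $r$-neighborhood of $Z$ lies in $\mathcal C_n$.

On $\mathcal C_n$, the squared error is continuous in the parameters and bounded by a constant times $|X|^2$. By the uniform law of large numbers, the empirical loss converges to $\mathscr L$ uniformly on $\mathcal C_n$, almost surely. For large samples, its minimizers on $\mathcal C_n$ therefore lie in $Z$ and have empirical loss at least $c_*/2$. Any of them has the stated properties. ∎
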